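\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\makeatletter
  \renewcommand{\ALG@name}{Protocol}
\makeatother

\newcommand{\e}{\mathrm{e}}
\newcommand{\EXP}{\mathrm{E}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\avg}{\operatorname{avg}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The Computational Price of Several Loss Functions\\
in Prediction with Expert Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Defensive forecasting has regret at most $\ln K$ against $K$ experts,
even if each expert scores the forecasts by his own proper $1$-mixable
loss function. Each of its steps requires a fixed point. We show that no
efficient algorithm comes within a constant factor of this guarantee.
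With $M$ outcomes, a forecaster that evaluates the loss functions
polynomially many times can be forced to suffer regret of order
$\ln K\,\ln M/\ln\ln M$. Keeping the regret below any given constant is
PPAD-hard already for two experts and one step. We also give a
deterministic polynomial-time algorithm with regret $O(\ln K\,\ln(MN))$
over $N$ steps, so the lower bound is tight up to the factor $\ln\ln M$.
\end{abstract}

\section{Introduction}

In prediction with expert advice, Learner tries to predict almost as well
as each of $K$ experts. If the loss function is $1$-mixable, the
Aggregating Algorithm (AA) of Vovk~\cite{Vovk} keeps his regret below
$\ln K$. Chernov, Kalnishkan, Zhdanov and Vovk~\cite{CKZV} obtained the
same bound, and essentially the same predictions, from the Defensive
Forecasting Algorithm (DFA), which is built on a fixed point theorem.

The DFA retains the bound $\ln K$ when every expert has his own proper
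$1$-mixable loss function (\cite[Section~5]{CKZV} and~\cite{CV}). The
authors of~\cite{CKZV} leave open whether the AA can help in that
setting. They also point out, in their Subsection~3.7, that fixed points
are PPAD-hard to compute in general. This alone says little about the
prediction problem. For one loss function the AA reaches the required
fixed point by convex optimization. For several, one might hope to do the
same, perhaps losing a constant factor in the regret.

This paper shows that the loss is much larger. For efficient algorithms
and $M$ outcomes, the bound $\ln K$ has to be multiplied by a factor
between $\ln M/\ln\ln M$ and $\ln M$, up to constants, when the number of
steps is polynomial in~$M$. The simplest case has two experts and one
step. Some forecast has regret at most $\ln2$, and the uniform forecast,
which ignores the experts, has regret at most $\ln M$. In the worst case,
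polynomially many evaluations of the loss functions improve on $\ln M$ by
a factor of only $O(\ln\ln M)$.

The closest earlier hardness results known to us are due to Hazan and
Kale~\cite{HKale}, for regret against transformations of Learner's
decisions, and to Hazan and Kakade~\cite{HKakade}, for weak calibration.
There the benchmark reacts to Learner's own move. Here the experts
announce ordinary forecasts, fixed in advance, and each loss function is
the gradient of a concave function. Prediction under many losses is now
widely studied as omniprediction. Liu, Luo and Ratliff~\cite{LLR} found,
up to logarithmic factors, the optimal regret for all mixable proper
binary losses at once; their obstacle is statistical. Efficient methods
for many outcomes, such as~\cite{FP}, use a random forecast that is
hidden from Reality, which allows minimax arguments to replace fixed
points~\cite{FH}. We keep the perfect-information protocol
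of~\cite{CKZV}, and our lower bounds do not apply to hidden forecasts.

Section~\ref{sec:setting} recalls the protocol and the guarantee of the
DFA. Section~\ref{sec:lower} contains the main results.
Subsection~\ref{ssec:tests} introduces tests that some distribution
always passes, although such a distribution is hard to find.
Subsections~\ref{ssec:entropy} and~\ref{ssec:tree} build two loss
functions that apply a test many times in succession while remaining
$1$-mixable; this is the main new step. Subsection~\ref{ssec:bounds}
derives PPAD-hardness (Theorem~\ref{thm:ppad}) and an unconditional bound
in terms of the number of evaluations (Theorem~\ref{thm:query}).
Section~\ref{sec:upper} gives the polynomial-time algorithm
(Theorem~\ref{thm:upper}). The tests are constructed in the Appendix.

\section{Expert Evaluators and Defensive Forecasting}
\label{sec:setting}

Let $\Omega$ be a set of $M$ outcomes, $\PPP(\Omega)$ the set of
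distributions on $\Omega$, and $\PPP^\circ(\Omega)$ the set of strictly
positive ones. The point mass at $\omega$ is $e_\omega$. For a positive
vector $p$ and a real vector $v$ we write
$$
|p|=\sum_\omega p(\omega),\qquad
\|v\|_p^2=\sum_\omega\frac{v(\omega)^2}{p(\omega)}\,.
$$

A loss function $\lambda\colon\PPP(\Omega)\times\Omega\to[0,\infty]$ is
called \emph{admissible} if it is finite on $\PPP^\circ(\Omega)$ and
\begin{equation}\label{eq:adm}
\sum_{\omega}\pi(\omega)\,\e^{\lambda(\pi,\omega)-\lambda(\pi',\omega)}\le1
\qquad\text{for all }\pi\in\PPP^\circ(\Omega),\ \pi'\in\PPP(\Omega).
\end{equation}
It is called \emph{smooth} if it is finite and continuously
differentiable on the whole of $\PPP(\Omega)$. Inequality~\eqref{eq:adm}
is the supermartingale property of~\cite{CKZV}. A smooth loss function is
admissible if and only if it is proper and $1$-mixable
\cite[Subsections~3.3 and~3.4]{CKZV}. An $\eta$-mixable loss function is
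brought to this normalization by multiplying it by~$\eta$.

There is a pool $\Theta$ of $K$ Experts, and Expert $\theta$ has a loss
function $\lambda^\theta$. The players follow Protocol~\ref{prot}, each
seeing all earlier moves. We call $R_n^\theta$ the \emph{regret} to
Expert~$\theta$.

\begin{algorithm}[ht]
  \caption{Prediction with Expert Evaluators' Advice}
  \label{prot}
  \begin{algorithmic}
    \STATE $R_0^\theta:=0$ for $\theta\in\Theta$.
    \FOR{$n=1,2,\dots$}
      \STATE Each Expert $\theta$ chooses $\pi_n^\theta\in\PPP(\Omega)$.
      \STATE Learner chooses $\pi_n\in\PPP(\Omega)$.
      \STATE Reality chooses $\omega_n\in\Omega$.
      \STATE $R_n^\theta:=R_{n-1}^\theta+\lambda^\theta(\pi_n,\omega_n)
             -\lambda^\theta(\pi_n^\theta,\omega_n)$ for $\theta\in\Theta$.
    \ENDFOR
  \end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Section~5]{CKZV}}]\label{thm:dfa}
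Let all $\lambda^\theta$ be smooth and admissible, and let $P_0$ be a
distribution on $\Theta$. The DFA guarantees
$R_n^\theta\le\ln(1/P_0(\theta))$ for all $n$ and~$\theta$.
\end{theorem}

We measure Learner's effort by running time or by queries. A \emph{query}
is a forecast $\pi$, and its answer consists of the exact values
$\lambda^\theta(\pi,\omega)$ for all $\theta$ and $\omega$. In the query
model Learner has no other access to the loss functions, but his
computation is unrestricted. Taking the uniform $\pi$ in~\eqref{eq:adm}
shows that regret $\ln M$ in one step requires no queries at all.

\section{Lower Bounds}
\label{sec:lower}

\subsection{Tests That Are Hard to Pass}
\label{ssec:tests}

Let $I$ be a finite alphabet, $\delta\in(0,1)$ and $\kappa\ge1$. A
$(\delta,\kappa)$-\emph{test} is a twice continuously differentiable map
$G\colon\PPP^\circ(I)\to[0,1]^I$ with the following properties at every
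$y\in\PPP^\circ(I)$.
\begin{itemize}
\item[(T1)] There is a set $A(y)\subseteq I$ of $y$-probability at most
$1-\delta$ such that, for $i\notin A(y)$, the function $G_i$ vanishes in
a neighbourhood of $y$.
\item[(T2)] If $\sum_i v(i)=0$ and $\beta_i=|v(i)|/y(i)+\|v\|_y$, then
$$
|DG_i(y)[v]|\le\kappa\beta_i,\qquad |D^2G_i(y)[v,v]|\le\kappa\beta_i^2\,.
$$
\end{itemize}
We say that $y$ \emph{passes} the test if $G_i(y)<1$ for all $i$. By~(T1),
the function $G/(1-\delta)$ has the supermartingale property, so passing
the test is a task of the kind that defensive forecasting solves.

In the problem \textsc{End-of-Line} we are given a directed graph on
$V=\{0,1\}^m$, with in-degrees and out-degrees at most $1$, and a vertex
$o$ that has a successor but no predecessor. The task is to find an
\emph{end}, that is, a vertex other than $o$ with exactly one incident
edge. A \emph{probe} of a vertex returns its predecessor and successor.
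When probes are answered by given circuits, this is the problem that
defines PPAD~\cite{Pap}.

\begin{lemma}\label{lem:test}
There are absolute constants $\delta$, $\kappa$ and $C_0$ with the
following property. For each $m$ there is an alphabet $I$ with
$2\le|I|\le C_0m^2$, and for each \textsc{End-of-Line} graph on
$\{0,1\}^m$ there is a $(\delta,\kappa)$-test $G$ on $I$, such that
\begin{itemize}
\item[(a)] $G(y)$ and $DG(y)$ can be computed with at most $C_0$ probes;
\item[(b)] from any $y$ that passes $G$, an end can be found with at most
$C_0$ probes.
\end{itemize}
For rational $y$, both computations take polynomial time.
\end{lemma}

The proof is in the Appendix. It adapts the path-following maps of
Hirsch, Papadimitriou and Vavasis~\cite{HPV} and Rubinstein's
idea~\cite{Rub} of representing vertices by codewords. The extra work is
needed because we require bounds on second derivatives that do not depend
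on~$m$.

\subsection{From Entropies to Loss Functions}
\label{ssec:entropy}

Call a function $H$ on $(0,\infty)^\Omega$ a \emph{mixable entropy} if it
is twice continuously differentiable, homogeneous of degree $1$, tends to
$0$ at each $e_\omega$, and satisfies
\begin{equation}\label{eq:curv}
0\le -D^2H(p)[v,v]\le\|v\|_p^2\qquad\text{for all $p$ and $v$}.
\end{equation}
By homogeneity, $D^2H(p)[v,v]$ does not change when a multiple of $p$ is
added to~$v$. The basic example is
$\Ent(p)=-\sum_\omega p(\omega)\ln(p(\omega)/|p|)$, for which
\begin{equation}\label{eq:ent}
-D^2\Ent(p)[v,v]=\min_{t\in\mathbb{R}}\|v-tp\|_p^2\,.
\end{equation}

The next lemma is a version of the curvature criterion for mixability of
van Erven, Reid and Williamson~\cite{ERW}; see also~\cite{MW}. To obtain
a loss function that is smooth up to the boundary, we replace a forecast
$\pi$ by
$$
\bar\pi(\omega)=\Bigl(1-\frac1M\Bigr)\pi(\omega)+\frac1{M^2}\,.
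$$

\begin{lemma}\label{lem:loss}
If $H$ is a mixable entropy, then
$$
\lambda(\pi,\omega)=\Bigl(1-\frac1M\Bigr)\partial_\omega H(\bar\pi)
 +\frac1{M^2}\sum_{\omega'}\partial_{\omega'}H(\bar\pi)
$$
is a smooth admissible loss function. The second summand lies between $0$
and $(2\ln M)/M$.
\end{lemma}
\begin{proof}
By~\eqref{eq:curv}, \eqref{eq:ent} and homogeneity, both $H$ and $\Ent-H$
are concave. Each lies below its tangent planes, which pass through the
origin. Hence, for $p,p',r\in\PPP^\circ(\Omega)$,
$$
H(r)\le\langle r,\nabla H(p')\rangle,\qquad
\Ent(r)-H(r)\le\langle r,-\ln p-\nabla H(p)\rangle\,.
$$
Letting $r\to e_\omega$ gives $0\le\partial_\omega H(p)\le-\ln p(\omega)$.
Since $\bar\pi\ge M^{-2}$, this proves that $\lambda\ge0$ and gives the
bound on the second summand. Smoothness is clear.

Put $\Delta=\nabla H(p)-\nabla H(p')$ and
$Z=\sum_\omega p(\omega)\e^{\Delta(\omega)}$. Adding the two inequalities
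at $r=p\,\e^{\Delta}/Z$ gives $\Ent(r)\le\Ent(r)-\ln Z$, so $Z\le1$. Now
take $p=\bar\pi$ and $p'=\bar\pi'$. By convexity of the exponential, the
left-hand side of~\eqref{eq:adm} is at most
$$
\sum_\omega\pi(\omega)\Bigl[\Bigl(1-\frac1M\Bigr)\e^{\Delta(\omega)}
 +\frac1{M^2}\sum_{\omega'}\e^{\Delta(\omega')}\Bigr]=Z\le1\,.
$$
\end{proof}

\subsection{Two Entropies on a Tree}
\label{ssec:tree}

Fix a $(\delta,\kappa)$-test $G$ on $I$ and an even number $d\ge2$. Let
$\Omega_0=\{1,2\}\times I^d$. A positive vector $p$ on $\Omega_0$ is a
pair of measures $X=p(1,\cdot)$ and $Y=p(2,\cdot)$ on $I^d$. For a word
$h$ of length $|h|\le d$, let $X_h$ and $Y_h$ be the measures of the set
of its extensions. We write $g\preceq h$ if $g$ is a prefix of $h$,
possibly empty or equal to $h$. For $|h|<d$, the conditional
distributions of the next letter are
$$
x_h(i)=X_{hi}/X_h,\qquad y_h(i)=Y_{hi}/Y_h\,.
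$$
Define weights, which depend on $Y$ only, by $\varphi_\emptyset=1$ and
$$
\varphi_{hi}=
\begin{cases}
\varphi_h\,G_i(y_h)&\text{if $|h|$ is even},\\
\varphi_h&\text{if $|h|$ is odd}.
\end{cases}
$$
For a constant $\epsilon>0$, put
$$
W(p)=\sum_{1\le|h|\le d}\varphi_h^2\,\frac{X_hY_h}{X_h+Y_h},\qquad
H_1(p)=\tfrac12\Ent(Y)+\epsilon W(p)\,.
$$
Define $H_2$ in the same way, interchanging $X$ with $Y$ and ``even''
with ``odd''. For $w\in I^d$ we have
\begin{equation}\label{eq:grad}
\partial_{(1,w)}H_1(p)=\epsilon\sum_{\emptyset\ne h\preceq w}
 \varphi_h^2\Bigl(\frac{Y_h}{X_h+Y_h}\Bigr)^2,
\end{equation}
and symmetrically for $\partial_{(2,w)}H_2$.

The idea is as follows. Along a word on which all weights equal $1$,
every prefix adds to the first loss unless $X_h\gg Y_h$, and adds to the
second unless $Y_h\gg X_h$. So one of the losses is of order
$\epsilon d$. On the other hand, (T1) makes the mass of the words with
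non-zero weight decay geometrically. Therefore all $d$ levels together
have bounded curvature, and $\epsilon$ need not decrease with~$d$.

\begin{lemma}\label{lem:tree}
There is a rational $\epsilon\in(0,1)$, depending only on $\delta$ and
$\kappa$, such that $H_1$ and $H_2$ are mixable entropies for all $I$,
$G$ and $d$.
\end{lemma}
\begin{proof}
We treat $H_1$; the proof for $H_2$ is the same. Differentiability and
homogeneity are clear. Since $0\le W\le d\min(|X|,|Y|)$, the function
$H_1$ tends to $0$ at each $e_\omega$, and also at the origin. It remains
to check~\eqref{eq:curv}.

Fix $p$ and $v=(\dot X,\dot Y)$. Dots denote derivatives along $p+tv$ at
$t=0$, and $C$ denotes constants depending only on $\delta$ and $\kappa$.

Call the empty word \emph{live}, and call $hi$ live if $h$ is live and
either $|h|$ is odd or $i\in A(y_h)$. If $h$ is not live, then
$\varphi_h$ vanishes near $p$. By~(T1), the live extensions of a word $g$
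by $j$ letters have total $Y$-measure at most
$(1-\delta)^{\lfloor j/2\rfloor}Y_g$. For any numbers $\beta_g$, the
Cauchy--Schwarz inequality gives
$\bigl(\sum_{g\preceq h}\beta_g\bigr)^2\le
2\sum_{g\preceq h}(1+|h|-|g|)^2\beta_g^2$. Summing over $h$, we get an
inequality of Hardy's type:
\begin{equation}\label{eq:hardy}
\sum_{h\text{ live}}Y_h\Bigl(\sum_{g\preceq h}\beta_g\Bigr)^2
\le2\sum_{j\ge0}(1+j)^2(1-\delta)^{\lfloor j/2\rfloor}\sum_gY_g\beta_g^2
= C\sum_gY_g\beta_g^2\,.
\end{equation}

For a positive measure $U$ on $I^d$ with velocity $\dot U$, put
$\Delta^U_\emptyset=\dot U_\emptyset/U_\emptyset$ and
$\Delta^U_{hi}=\dot U_{hi}/U_{hi}-\dot U_h/U_h$. These are martingale
differences, since $\sum_iU_{hi}\Delta^U_{hi}=0$. Hence
\begin{equation}\label{eq:orth}
\frac{\dot U_h}{U_h}=\sum_{g\preceq h}\Delta^U_g,\qquad
\sum_gU_g(\Delta_g^U)^2=\|\dot U\|_U^2\,.
\end{equation}

Each $y_h(i)$ is a ratio of two affine functions of $t$, so
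$$
\dot y_h(i)=y_h(i)\Delta^Y_{hi},\qquad
\ddot y_h=-2(\dot Y_h/Y_h)\,\dot y_h\,.
$$
Put $\beta_\emptyset=|\Delta^Y_\emptyset|$,
$\beta_{hi}=|\Delta^Y_{hi}|+\|\dot y_h\|_{y_h}$ and
$s_h=\sum_{g\preceq h}\beta_g$. Then
$\sum_iY_{hi}\beta_{hi}^2\le4\sum_iY_{hi}(\Delta^Y_{hi})^2$, and
\eqref{eq:hardy} and~\eqref{eq:orth} give
\begin{equation}\label{eq:s}
\sum_{h\text{ live}}Y_hs_h^2\le C\|\dot Y\|_Y^2\,.
\end{equation}
We also have $|\dot Y_g|/Y_g\le s_h$ for all $g\preceq h$. By~(T2), a
factor $G_i(y_g)$ of $\varphi_h$ has first derivative at most
$\kappa\beta_{gi}$ and second derivative at most
$\kappa\beta_{gi}^2+2\kappa\beta_{gi}s_h\le3\kappa\beta_{gi}s_h$ in
absolute value. All factors lie in $[0,1]$, so
$|\dot\varphi_h|\le Cs_h$ and $|\ddot\varphi_h|\le Cs_h^2$. For
$a_h=\varphi_hY_h$ and $b_h=\varphi_h^2Y_h$ it follows that
\begin{equation}\label{eq:ab}
|\dot a_h|\le CY_hs_h,\qquad |\ddot a_h|+|\ddot b_h|\le CY_hs_h^2\,.
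\end{equation}

Let $Z=X+Y$ and $u_h=a_h/Z_h\in[0,1]$. The term of $W$ indexed by $h$
equals $b_h-a_h^2/Z_h$. Differentiating twice,
\begin{equation}\label{eq:W}
\ddot W=\sum_h(\ddot b_h-2u_h\ddot a_h)
 -2\sum_h\frac{(\dot a_h-u_h\dot Z_h)^2}{Z_h}\,,
\end{equation}
where $h$ runs over the non-empty live words. By~\eqref{eq:s}
and~\eqref{eq:ab}, the first sum is at most $C\|\dot Y\|_Y^2$ in absolute
value. Since $u_h^2Z_h\le Y_h\le Z_h$, the second sum is at most
$$
2\sum_h\frac{\dot a_h^2}{Y_h}+2\sum_hY_h\Bigl(\frac{\dot Z_h}{Z_h}\Bigr)^2
\le C\|\dot Y\|_Y^2+C\|\dot Z\|_Z^2\le C\|v\|_p^2\,.
$$
For the term with $\dot Z$ we applied~\eqref{eq:hardy} to the numbers
$\Delta_g^Z$, and then used $Y_g\le Z_g$ and~\eqref{eq:orth}. The last
step uses $\|\dot Z\|_Z^2\le\|\dot X\|_X^2+\|\dot Y\|_Y^2=\|v\|_p^2$.

The second sum in~\eqref{eq:W} is non-negative. Thus, for some $C_1\ge1$,
$$
-C_1\|v\|_p^2\le\ddot W\le C_1\|\dot Y\|_Y^2\,.
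$$
Since $W$ is homogeneous, we may replace $v$ by $v-tp$ in the upper bound
and minimize over $t$. By~\eqref{eq:ent}, this gives
$\ddot W\le-C_1D^2\Ent(Y)[\dot Y,\dot Y]$. Both inequalities
in~\eqref{eq:curv} now hold for $H_1$ whenever $\epsilon\le1/(2C_1)$.
\end{proof}

\subsection{The Regret of Efficient Strategies}
\label{ssec:bounds}

From now on $G$ is a test from Lemma~\ref{lem:test}, so that $\epsilon$
is an absolute constant. We define a game of $N$ steps with the pool
$\Theta=\{1,2\}^N$. Let $\Omega$ be any finite set containing
$\{1,\dots,N\}\times\Omega_0$, and put
$$
H^\theta(p)=\sum_{n=1}^NH_{\theta_n}\bigl(p(n,\cdot)\bigr)\,.
$$
The summands depend on disjoint sets of coordinates and tend to $0$ at
the origin, so $H^\theta$ is a mixable entropy. Let $\lambda^\theta$ be
the loss function given by Lemma~\ref{lem:loss}. At step $n$, Expert
$\theta$ announces the uniform distribution on
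$\{n\}\times\{\theta_n\}\times I^d$.

Given Learner's forecast $\pi_n$, let $(X,Y)=\bar\pi_n(n,\cdot)$. The
\emph{checkpoints} of step $n$ are the distributions $y_h$ with $|h|$
even and $x_h$ with $|h|$ odd, where $|h|<d$. There are at most $|I|^d$
of them.

\begin{lemma}\label{lem:step}
Let $M=|\Omega|$ exceed a suitable absolute constant. If no checkpoint of
step $n$ passes $G$, then there is an outcome $\omega=(n,s,w)$ such that
$$
\lambda^\theta(\pi_n,\omega)-\lambda^\theta(\pi_n^\theta,\omega)
\ge\epsilon d/5\qquad\text{for all $\theta$ with $\theta_n=s$}.
$$
\end{lemma}
\begin{proof}
Build $w$ letter by letter. After the prefix $h$, choose a letter $i$
such that $G_i$ equals $1$ at the checkpoint of $h$. Then all weights on
the prefixes of $w$ equal $1$, in both $H_1$ and $H_2$.
By~\eqref{eq:grad},
$$
\partial_{(1,w)}H_1(X,Y)+\partial_{(2,w)}H_2(X,Y)
=\epsilon\sum_{\emptyset\ne h\preceq w}\frac{X_h^2+Y_h^2}{(X_h+Y_h)^2}
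\ge\frac{\epsilon d}2\,.
$$
Choose $s$ with $\partial_{(s,w)}H_s(X,Y)\ge\epsilon d/4$, and let
$\theta_n=s$. Lemma~\ref{lem:loss} gives
$\lambda^\theta(\pi_n,\omega)\ge(1-1/M)\epsilon d/4$.

The distribution $\bar\pi_n^\theta$ gives each outcome $(n,s,w')$
probability at least $1/M$, and each outcome $(n,3-s,w')$ probability
$1/M^2$. Hence the ratios in~\eqref{eq:grad}, or in its counterpart for
$s=2$, are at most $1/M$, and
$\lambda^\theta(\pi_n^\theta,\omega)\le\epsilon d/M^2+(2\ln M)/M$. The
difference is at least $\epsilon d/5$ for large~$M$.
\end{proof}

\begin{theorem}\label{thm:ppad}
For every constant $R>\ln2$, the following problem is PPAD-hard. We are
given an explicitly listed set $\Omega$, forecasts $\pi^1,\pi^2$, and
smooth admissible loss functions $\lambda^1,\lambda^2$, specified by
programs that evaluate them to any precision in polynomial time. The task
is to find a rational forecast $\pi$ with
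$$
\lambda^\theta(\pi,\omega)-\lambda^\theta(\pi^\theta,\omega)\le R
\qquad\text{for $\theta=1,2$ and all $\omega\in\Omega$}.
$$
\end{theorem}
\begin{proof}
A solution exists by Theorem~\ref{thm:dfa} and continuity. Given an
instance of \textsc{End-of-Line}, take the game above with $N=1$ and a
constant even $d>5R/\epsilon$. Let $M$ be the least number that is at
least $2|I|^d$ and is large enough for Lemma~\ref{lem:step}. Then $M$ is
polynomial in $m$, and the losses can be evaluated in polynomial time by
Lemma~\ref{lem:test}(a). By Lemma~\ref{lem:step}, any solution has a
checkpoint that passes $G$. We find it by trying all checkpoints, and
Lemma~\ref{lem:test}(b) yields an end.
\end{proof}

Letting $d$ grow gives a bound that needs no complexity assumption.

\begin{theorem}\label{thm:query}
There are absolute constants $c>0$ and $M_0$ with the following property.
Let $M\ge M_0$, $2\le K\le M$ and $M\le B\le\exp(M^c)$. For every
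deterministic strategy for Learner that makes at most $B$ queries per
step, there are $K$ smooth admissible loss functions on $M$ outcomes, and
strategies for Experts and Reality, such that at step
$N=\lfloor\log_2K\rfloor$
$$
\max_\theta R_N^\theta\ \ge\ c\,\frac{\ln M}{\ln\ln B}\,\ln K\,.
$$
For a randomized strategy the same holds with probability at least $1/2$.
\end{theorem}
\begin{proof}
We use the game above, repeating Experts if $K>2^N$. Let
$c=\epsilon/120$ and $m=\lceil\log_2(8B^4)\rceil$, and let $d$ be the
largest even number with $|I|^d\le\sqrt M$. For large $M$ we have
$2N|I|^d\le M$ and $\ln|I|\le3\ln\ln B$. Since
$\ln M/\ln\ln B\ge1/c\ge24$,
$$
d\ge\frac{\ln M}{6\ln\ln B}-2\ge\frac{\ln M}{12\ln\ln B}\ge2\,.
$$

Reality plays the outcome $(n,s_n,w_n)$ of Lemma~\ref{lem:step} when no
checkpoint passes, and a fixed outcome otherwise. If no checkpoint passes
during the $N$ steps, the regret to Expert $(s_1,\dots,s_N)$ is at least
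$N\epsilon d/5$. As $N\ge\frac12\ln K$, this is the required bound.

Let the graph be a path that starts at $o$ and visits the other vertices
in uniformly random order. Its last vertex is the only end. After $j$
probes that miss this vertex, the known edges divide $V$ into at least
$2^m-2j$ paths. All orders of these paths that begin with the one
containing $o$ are equally likely. So the next probe hits the end with
probability at most $1/(2^m-2j-1)$, and $B^4$ probes hit it with
probability less than $1/2$.

By Lemma~\ref{lem:test}, we can answer one query with $O(M)$ probes. With
$O(M)$ more probes per step we can compute Reality's move and, if a
checkpoint passes, find and probe the end. The whole game is thus
simulated with $O(NMB)$ probes, which is at most $B^4$ for large $M$.
Hence a checkpoint passes with probability less than $1/2$, over the
graph and Learner's random choices. The same is then true for some fixed
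graph. For a deterministic strategy this means that no checkpoint passes.
\end{proof}

For $B$ polynomial in $M$ the bound is of order $\ln K\,\ln M/\ln\ln M$.
Conversely, regret $O(\ln K)$ requires $\exp(M^{\Omega(1)})$ queries.

\begin{remark}
For one smooth admissible $\lambda$, a step of the AA takes a
superprediction $g$ and finds $\pi$ with $\lambda(\pi,\cdot)\le g$. Any
maximizer of the concave function
$\langle\pi,\lambda(\pi,\cdot)-g\rangle$ will do. Our loss functions are
bounded by $2\ln M$ and, by~\eqref{eq:curv}, are $M^2$-Lipschitz. For
each of them separately, this step can therefore be carried out to
inverse polynomial accuracy with polynomially many queries. So
Theorem~\ref{thm:query} covers every strategy assembled from polynomially
many such steps. In this sense the AA cannot replace the DFA in
Protocol~\ref{prot}.
\end{remark}

\section{A Polynomial-Time Algorithm}
\label{sec:upper}

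We now show that a logarithmic factor is enough. Let $r^\theta$ be the
regret to Expert $\theta$ at the current step. The DFA makes a weighted
average of the functions $\e^{r^\theta}-1$ non-positive at every outcome.
We replace $\e^r-1$ by a truncated quadratic whose curvature depends on
the probability that Learner gives to the outcome. This turns the fixed
point problem into a monotone variational inequality.

Fix the number of steps $N$ and put
$$
\mu=\frac1{2MN},\qquad S=4+\ln\frac1\mu,\qquad
\mathcal{D}=\{\pi\in\PPP(\Omega)\mid\pi(\omega)\ge\mu\text{ for all }\omega\}.
$$
For $s\in[4,S]$ and $r\in[-\infty,S]$ define
$$
\Phi(s,r)=
\begin{cases}
r+r^2/s&\text{if }r\ge-s/2,\\
-s/4&\text{if }r\le-s/2.
\end{cases}
$$
With $\alpha=\max(r/s,-1/2)$ we have $\partial_r\Phi=1+2\alpha$ and
$\partial_s\Phi=-\alpha^2$. Moreover,
\begin{equation}\label{eq:Phi}
S(\e^{r/S}-1)\le\Phi(s,r)\le\e^r-1\,.
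\end{equation}
For the upper bound, note that
$\Phi=\frac s4\bigl((1+2r/s)_+^2-1\bigr)\le\frac s4(\e^{4r/s}-1)$, and
that $(\e^{tr}-1)/t$ is non-decreasing in $t>0$. For the lower bound, use
$\Phi(s,r)\ge\Phi(S,r)$, together with $\e^x-1\le x+x^2$ for $x\le1$ and
$\e^x-1\le-1/4$ for $x\le-1/2$.

Given admissible $\lambda^\theta$, forecasts $\pi^\theta$ and a
distribution $P$ on $\Theta$, define for $\pi\in\mathcal{D}$
\begin{align*}
r^\theta(\pi,\omega)&=\lambda^\theta(\pi,\omega)-\lambda^\theta(\pi^\theta,\omega),\\
F(\pi)(\omega)&=\sum_\theta P(\theta)\,
 \Phi\Bigl(4+\ln\frac{\pi(\omega)}\mu,\ r^\theta(\pi,\omega)\Bigr).
\end{align*}
This is well defined, since~\eqref{eq:adm} gives
$r^\theta\le\ln(1/\mu)$. We have $-S/4\le F\le S^2$.

\begin{lemma}\label{lem:monotone}
The map $F$ is $(S^2/\mu)$-Lipschitz in the Euclidean norm, and
$\langle\pi-\pi',F(\pi)-F(\pi')\rangle\le0$ for all
$\pi,\pi'\in\mathcal{D}$.
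\end{lemma}
\begin{proof}
It suffices to consider one Expert, with loss function $\lambda$. Put
$\Delta=\lambda(\pi,\cdot)-\lambda(\pi',\cdot)$. Adding~\eqref{eq:adm}
for the pairs $(\pi,\pi')$ and $(\pi',\pi)$ gives
$$
\sum_\omega\bigl[\pi\,(\e^\Delta-1-\Delta)+\pi'\,(\e^{-\Delta}-1+\Delta)\bigr]
\le-\langle\pi-\pi',\Delta\rangle\,.
$$
The two expressions in round brackets are non-negative, and their sum is
at least $\Delta^2$. Hence
\begin{equation}\label{eq:coco}
\sum_\omega\min(\pi,\pi')\,\Delta^2\le-\langle\pi-\pi',\Delta\rangle\,.
\end{equation}
In particular, $\lambda$ is $(1/\mu)$-Lipschitz on $\mathcal{D}$. So is
$\ln\pi$, and $|\alpha|\le S/4$. Therefore $F$ has Lipschitz constant at
most $(1+S/2+S^2/16)/\mu\le S^2/\mu$.

Move along a segment in $\mathcal{D}$ with velocity $v$. At almost every
point the derivative $\dot\lambda$ exists, and~\eqref{eq:coco} gives
$\sum_\omega(v\dot\lambda+\pi\dot\lambda^2)\le0$. At such a point
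\begin{align*}
\langle v,\dot F\rangle
&=\sum_\omega\Bigl[(1+2\alpha)v\dot\lambda-\frac{\alpha^2v^2}\pi\Bigr]\\
&=\sum_\omega(v\dot\lambda+\pi\dot\lambda^2)
 -\sum_\omega\pi\Bigl(\dot\lambda-\frac{\alpha v}\pi\Bigr)^2\le0\,.
\end{align*}
This includes outcomes with $r=-\infty$, where $\alpha=-1/2$. Integrating
along the segment completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
For every $N$ and every distribution $P_0$ on $\Theta$, Learner has a
deterministic strategy that, for any admissible loss functions,
guarantees
$$
R_n^\theta\le\bigl(4+\ln(2MN)\bigr)\Bigl(1+\ln\frac1{P_0(\theta)}\Bigr)
\qquad\text{for all $\theta$ and all $n\le N$}.
$$
It uses a number of queries and elementary operations polynomial in $M$,
$K$ and~$N$.
\end{theorem}
\begin{proof}
At step $n$, form $F$ from the forecasts $\pi_n^\theta$ and the weights
$P(\theta)\propto P_0(\theta)\exp(R_{n-1}^\theta/S)$. (If all weights
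vanish, the bound holds for any further forecasts in $\mathcal{D}$.)
Learner announces a forecast $\pi_n\in\mathcal{D}$ such that
\begin{equation}\label{eq:vi}
\langle\pi'-\pi_n,F(\pi_n)\rangle\le1/N
\qquad\text{for all }\pi'\in\mathcal{D}.
\end{equation}

Such a forecast is found by the standard projection method. Let
$\beta=1/(2N)$ and $L=\beta+S^2/\mu$, and let $\Pi$ be the Euclidean
projection onto $\mathcal{D}$. By Lemma~\ref{lem:monotone}, the map
$$
\pi\mapsto\Pi\bigl(\pi+\beta L^{-2}(F(\pi)-\beta\pi)\bigr)
$$
is a contraction with ratio $(1-\beta^2/L^2)^{1/2}$. Its fixed point
satisfies~\eqref{eq:vi} with $\beta$ in place of $1/N$. The size and the
Lipschitz constant of $F$ are polynomially bounded, so polynomially many
iterations give~\eqref{eq:vi}. Inverse polynomial precision suffices in
each iteration.

By~\eqref{eq:Phi} and~\eqref{eq:adm}, we have
$\langle\pi_n,F(\pi_n)\rangle\le0$. Take
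$\pi'=(1-M\mu)e_{\omega_n}+\mu\mathbf{1}$ in~\eqref{eq:vi}. Since
$F\ge-S/4$ and $M\mu=1/(2N)\le1/2$, we get
$$
F(\pi_n)(\omega_n)\le2\Bigl(\frac1N+\frac S{8N}\Bigr)\le\frac SN\,.
$$
The lower bound in~\eqref{eq:Phi} now gives
$\sum_\theta P(\theta)\exp(r^\theta(\pi_n,\omega_n)/S)\le1+1/N$. Thus
$\sum_\theta P_0(\theta)\exp(R_n^\theta/S)\le(1+1/N)^n\le\e$, and the
bound follows.
\end{proof}

\begin{remark}
For uniform $P_0$ and $N$ polynomial in $M$, the bound is
$O(\ln M\ln K)$. So, for a sufficiently large polynomial $B$,
Theorem~\ref{thm:query} can be improved by at most a factor of order
$\ln\ln M$. We have not closed this gap. Nor do we know whether $\ln N$
can be removed from Theorem~\ref{thm:upper}.
\end{remark}

\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
All constants in this proof are absolute, and $\|\cdot\|$ is the maximum
norm on $\mathbb{R}^V$. Loops and cycles of length two contain no ends
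and are recognized by a probe, so we delete them.

\medskip\noindent
\emph{Step 1: a map on the cone over the graph.}
Regard edges as pairs of vertices, and let $\mathcal{F}$ be the family of
all subsets of edges. Let $\mathcal{C}$ be the set of non-negative
$z\in\mathbb{R}^V$ with sum at most $1$ and support in $\mathcal{F}$. It
is a union of triangles with corners $0,e_u,e_{u'}$, one for each edge
$(u,u')$. Write a non-zero $z\in\mathcal{C}$ as $r\gamma$, where $r$ is
the sum of its coordinates. Then $\gamma$ is a point of the graph, drawn
with the segments $[e_u,e_{u'}]$ as edges. Give each edge length $1$. For
$t\in[-1,1]$, let $\gamma\oplus t$ be the result of moving $\gamma$ by
$t$ along the orientation, stopping if the path terminates. Put
$$
f_0(z)=
\begin{cases}
(1-4r)\,e_o&\text{if }0\le r\le1/4,\\
(4r-1)\,(\gamma\oplus(-1))&\text{if }1/4\le r\le1/2,\\
\gamma\oplus(4r-3)&\text{if }1/2\le r\le1.
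\end{cases}
$$
Let $o'$ be the successor of $o$. If $0<r\le1/2$ and
$\gamma=(1-s)e_o+se_{o'}$, put $f(z)=sf_0(z)+(1-s)e_o$. Otherwise put
$f(z)=f_0(z)$.

The definitions agree where their domains meet; note that $f_0(z)=e_o$
when $r=1/2$ and $\gamma$ lies on the first edge. On each triangle $f$ is
affine for $r\le1/4$, while $r$ and $\gamma$ are Lipschitz functions of
$z$ for $r\ge1/4$. So $f$ is uniformly Lipschitz on the triangles. The
pointwise minimum of $z,z'\in\mathcal{C}$ shares a triangle with each of
them and is within $\|z-z'\|$ of both. Hence
$f\colon\mathcal{C}\to\mathcal{C}$ has a bounded Lipschitz constant.

Suppose that $f(z)=z$. Then $z\ne0$, since $f(0)=e_o$. There are three
cases.
\begin{itemize}
\item If $r\ge1/2$, then $f(z)$ has sum $1$. So $r=1$ and
$\gamma=\gamma\oplus1$, and $\gamma$ is an end.
\item If $r\le1/2$ and $\gamma$ lies on the first edge, then $f(z)$ is a
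multiple of $e_o$. So $s=0$ and $z=f(z)=e_o$, which contradicts
$r\le1/2$.
\item If $r\le1/2$ and $\gamma$ does not lie on the first edge, then
$r>1/4$ and $\gamma=\gamma\oplus(-1)$. Again $\gamma$ is an end.
\end{itemize}
Thus $f$ has no fixed point on the triangle of an edge that contains no
end. The restriction of $f$ to a triangle is determined by its edge, the
at most two adjacent edges, and the position of $o$. Up to renaming
vertices there are finitely many possibilities. By compactness, there is
a constant $\alpha_0\in(0,1)$ such that $\|f(z)-z\|\ge\alpha_0$ on the
triangles of all edges that contain no end.

\medskip\noindent
\emph{Step 2: extension to the cube.}
For $a\in[0,1]^V$, let $t(a)$ be the least $t\ge0$ with
$\{u\mid a_u>t\}\in\mathcal{F}$. This function is $1$-Lipschitz, because
$\mathcal{F}$ is closed under taking subsets. Let $J(a)$ be the vector
$(a-t(a))_+$, divided by its sum if that sum exceeds $1$. This vector has
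at most two non-zero coordinates, and $J$ is a Lipschitz retraction onto
$\mathcal{C}$. Put $\Gamma=f\circ J$, and let $\Lambda$ be a common
Lipschitz constant of $J$ and $\Gamma$. Since $J(\Gamma(a))=\Gamma(a)$,
we have $\|J(a)-f(J(a))\|\le\Lambda\|a-\Gamma(a)\|$. Step~1 now gives:
\begin{equation}\label{eq:reveal}
\begin{gathered}
\text{if }\|a-\Gamma(a)\|<\alpha_0/\Lambda,\text{ then the support of $a$}\\
\text{contains an end or a neighbour of an end.}
\end{gathered}
\end{equation}
If $a$ has boundedly many non-zero coordinates, then $\Gamma(a)$ can be
computed with boundedly many probes. Fix a rational $\tau\in(0,1)$ with
$(7+2\Lambda)\tau<\alpha_0/\Lambda$, and put $\sigma=\tau^2/18$.

\medskip\noindent
\emph{Step 3: a code.}
We use the standard concatenation of the Reed--Solomon and Hadamard
codes. Let $\mathbb{F}$ be the field of size $q$, where $q$ is the least
power of $2$ exceeding $1296m/\tau^4$. Identify $u\in V$ with the
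polynomial over $\mathbb{F}$ of degree less than $m$ whose coefficients
are the bits of $u$. Put
$$
I=\mathbb{F}^2\times\{-1,1\},\qquad
\chi_u(\xi,\zeta,b)=b\,(-1)^{\operatorname{Tr}(\zeta u(\xi))},
$$
and write $\avg$ for the uniform average over $I$. Then $\avg\chi_u=0$.
For $u\ne u'$, the number $\avg(\chi_u\chi_{u'})$ is the fraction of
points $\xi$ with $u(\xi)=u'(\xi)$, so it lies in $[0,\sigma]$.

Let $x\in[0,3]^I$, and suppose that $k$ vertices $u$ satisfy
$\avg(x\chi_u)\ge\tau$. Summing over them and applying the
Cauchy--Schwarz inequality, we get $k\tau\le3\sqrt{k+k^2\sigma}$. Hence
$k\le18/\tau^2$.

These vertices can be listed in polynomial time, without probes. For each
$\xi$, Bessel's inequality shows that at most $36/\tau^2$ of the
orthonormal functions
$(\zeta,b)\mapsto b(-1)^{\operatorname{Tr}(\zeta\nu)}$,
$\nu\in\mathbb{F}$, have normalized inner product at least $\tau/2$ with
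$x(\xi,\cdot,\cdot)$. Collect the corresponding pairs $(\xi,\nu)$. Each
of the required polynomials passes through at least $\tau q/6$ of them.
Given at most $\ell$ points of $\mathbb{F}^2$, the algorithm of Guruswami
and Sudan~\cite{GS} lists in polynomial time all polynomials of degree at
most $m$ that pass through more than $\sqrt{m\ell}$ of the points. It
applies with $\ell=36q/\tau^2$, by the choice of~$q$.

\medskip\noindent
\emph{Step 4: the test.}
Fix two non-decreasing, twice continuously differentiable, piecewise
polynomial functions with rational coefficients. The first,
$\psi\colon[0,\infty)\to[0,3]$, is $1$-Lipschitz, equals the identity on
$[0,2]$, and is constant on $[3,\infty)$. The second,
$\rho\colon\mathbb{R}\to[0,1]$, equals $0$ on $(-\infty,1]$ and $1$ on
$[2,\infty)$. For $y\in\PPP^\circ(I)$ put
$$
a_u(y)=\avg\bigl(\psi(|I|y)\,\chi_u\bigr)\in[-1,1]\,.
$$
Round these numbers independently to random non-negative multiples
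$\hat a_u$ of $\tau$, with
$$
\Pr(\hat a_u\ge l\tau)=\rho(a_u/\tau-l+1),\qquad l=1,2,\dots
$$
Then $\hat a_u=0$ if $a_u\le\tau$, and always
$(a_u)_+-2\tau\le\hat a_u\le(a_u)_+$. Define
$$
\tilde\Gamma(y)=\EXP\,\Gamma(\hat a),\qquad
T_i(y)=1+\sum_u\tilde\Gamma_u(y)\chi_u(i),
$$
$$
G_i(y)=\rho\Bigl(\frac{T_i(y)-|I|y(i)}\tau\Bigr).
$$
The vector $\tilde\Gamma(y)$ is non-negative with sum at most $1$. So
$T_i(y)\in[0,2]$ and $\avg T(y)=1$.

Let $A(y)=\{i\mid T_i(y)-|I|y(i)\ge\tau\}$. For $i\notin A(y)$, the
function $G_i$ vanishes near $y$. For $i\in A(y)$, we have
$|I|y(i)\le(1-\tau/2)T_i(y)$. Summing over $i$ proves~(T1) with
$\delta=\tau/2$.

Since $|\psi'|\le1$ and $\psi''$ vanishes beyond $3$,
$$
|Da_u[v]|\le\sum_i|v(i)|\le\|v\|_y,\qquad
|D^2a_u[v,v]|\le3\max|\psi''|\,\|v\|_y^2\,.
$$
By Step~3, at most $18/\tau^2$ vertices have $a_u(y)\ge\tau$. All others
are rounded to $0$ throughout a neighbourhood of $y$. In that
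neighbourhood $\hat a$ has boundedly many possible values. The
probability of each is a product of boundedly many functions of single
coordinates $a_u$, with bounded first and second derivatives, and $T_i$
is a combination of these probabilities with coefficients in $[0,2]$.
Hence $|DT_i[v]|\le C\|v\|_y$ and $|D^2T_i[v,v]|\le C\|v\|_y^2$ for a
constant $C$. For $i\in A(y)$ we also have $|I|y(i)\le2$, so
$|I|\,|v(i)|\le2|v(i)|/y(i)$. The chain rule gives~(T2). The same finite
description of $T$, together with the decoding in Step~3, proves~(a).

Finally, let $y$ pass the test. Then $T_i(y)-|I|y(i)<2\tau$ for all $i$.
Both $T(y)$ and $|I|y$ have average $1$, so
$\avg\bigl|T(y)-|I|y\bigr|\le4\tau$. As $\psi$ is $1$-Lipschitz and fixes
the values of $T$, also $\avg\bigl|T(y)-\psi(|I|y)\bigr|\le4\tau$.
Moreover, $\avg(T(y)\chi_u)$ differs from $\tilde\Gamma_u(y)$ by at most
$\sigma\le\tau$. Therefore $\|a(y)-\tilde\Gamma(y)\|\le5\tau$. The same
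holds for $a(y)_+$, because $\tilde\Gamma(y)\ge0$.

Take any possible value $\hat a$ of the rounding. It is within $2\tau$ of
$a(y)_+$ and of every other possible value. Thus
$$
\|\hat a-\Gamma(\hat a)\|\le2\tau+5\tau+2\Lambda\tau<\alpha_0/\Lambda\,.
$$
By~\eqref{eq:reveal}, we find an end by probing the boundedly many
vertices in the support of $\hat a$ and their neighbours. This
proves~(b).
\end{proof}

\begin{thebibliography}{99}

\bibitem{CKZV}
A.~Chernov, Y.~Kalnishkan, F.~Zhdanov, V.~Vovk.
Supermartingales in prediction with expert advice.
\emph{Theoretical Computer Science} 411, 2010.
Section numbers refer to the arXiv version of March 2010.

\bibitem{CV}
A.~Chernov, V.~Vovk.
Prediction with expert evaluators' advice.
\emph{ALT}, 2009. arXiv:0902.4127.

\bibitem{ERW}
T.~van Erven, M.~Reid, R.~Williamson.
Mixability is Bayes risk curvature relative to log loss.
\emph{Journal of Machine Learning Research} 13, 2012.

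\bibitem{FP}
G.~Farina, J.~C.~Perdomo.
An efficient black-box reduction from online learning to
multicalibration, and a new route to $\Phi$-regret minimization.
Preprint, 2026.

\bibitem{FH}
D.~Foster, S.~Hart.
Forecast hedging and calibration.
\emph{Journal of Political Economy} 129, 2021. arXiv:2210.07169.

\bibitem{GS}
V.~Guruswami, M.~Sudan.
Improved decoding of Reed--Solomon and algebraic-geometry codes.
\emph{IEEE Transactions on Information Theory} 45, 1999.

\bibitem{HKakade}
E.~Hazan, S.~Kakade.
(Weak) calibration is computationally hard.
\emph{COLT}, 2012. arXiv:1202.4478.

\bibitem{HKale}
E.~Hazan, S.~Kale.
Computational equivalence of fixed points and no regret algorithms, and
convergence to equilibria.
\emph{NIPS}, 2007.

\bibitem{HPV}
M.~Hirsch, C.~Papadimitriou, S.~Vavasis.
Exponential lower bounds for finding Brouwer fixed points.
\emph{Journal of Complexity} 5, 1989.

\bibitem{LLR}
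J.~Liu, H.~Luo, L.~Ratliff.
Omniprediction for all mixable proper losses and beyond.
arXiv:2610.41023, 2026.

\bibitem{MW}
Z.~Mhammedi, R.~Williamson.
Constant regret, generalized mixability, and mirror descent.
\emph{NeurIPS}, 2018. arXiv:1802.06965.

\bibitem{Pap}
C.~Papadimitriou.
On the complexity of the parity argument and other inefficient proofs of
existence.
\emph{Journal of Computer and System Sciences} 48, 1994.

\bibitem{Rub}
A.~Rubinstein.
Settling the complexity of computing approximate two-player Nash
equilibria.
\emph{FOCS}, 2016. arXiv:1606.04550.

\bibitem{Vovk}
V.~Vovk.
Aggregating strategies.
\emph{COLT}, 1990.

\end{thebibliography}

\end{document}
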